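\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathcal T}
\newcommand{\Lc}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}

\title{Sketching Latent Tree Structures using Canonical Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a latent tree with $d$ observed variables when every edge has its own conditional probability table and the number of hidden states is unknown. Existing guarantees for general tables require polynomially many samples in the worst case. We propose a polynomial time algorithm that represents hidden variables by sums of canonical variates and applies a rank test to quartets of these representations. Let $\lambda$ be a lower bound on the canonical correlations across an edge. If $2\lambda^2>1$, the algorithm recovers the tree from $O(\log d)$ samples, which is optimal. If $2\lambda^2<1$, it needs $O(d^{2\beta}\log d)$ samples, where $\beta=\log_2(1/(2\lambda^2))$, and we show that every method needs $\Omega(d^{2\beta})$. Even for the two-state symmetric model, earlier bounds did not determine this exponent. No balance, reversibility or discretization is assumed.
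\end{abstract}

\section{Introduction}

A latent tree explains the dependence among many observed variables through hidden variables with few states. Usually neither the tree nor the number $k$ of hidden states is known. \citet{IPS12} proposed a nuclear norm quartet test that does not need $k$. Their main theorem bounds the probability of returning a wrong tree from $m$ samples by $O(d\log d\;e^{-m\alpha_{\min}^2/32})$, where $\alpha_{\min}$ is the smallest nuclear norm gap of a quartet. This gap decays with the distances between the leaves. The theorem also requires neighboring hidden variables to be nearly independent, in a form that cannot hold together with its rank assumption once $d\ge7$ (see appendix, \S\ref{app:ips}).

Other methods for general tables avoid near independence. They include the short quartet method \citep{ESSW99}, spectral recursive grouping, which takes $k$ as an input \citep{ACH11}, and the spectral methods of \citet{Jaffe21} and \citet{Aiz23}. Their worst-case guarantees are polynomial in $d$. Consider a balanced two-state tree with correlation $\lambda$ on every edge, and put
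\[
\beta=\log_2\frac1{2\lambda^2}.
\]
The short quartet bound for this tree is of order $d^{2+2\beta}$, up to logarithmic factors.

Much smaller samples suffice for special tables in the Kesten--Stigum regime $2\lambda^2>1$, as conjectured by Steel. For the two-state symmetric model, $O(\log d)$ samples were obtained by \citet{Mos04} on balanced trees and by \citet{DMR11} on all trees with discretized edge lengths; see also \citet{MHR13} and \citet{RS17}. \citet{Roch10} allowed all edges to share a reversible rate matrix, again with discretized lengths. For that model, \citet{MRS13} removed the discretization on balanced trees, using $O(\log^2d)$ samples. When $2\lambda^2<1$, \citet[Theorems 1.4 and 1.6]{Mos04} showed that balanced two-state symmetric models need between $d^{\beta-o(1)}$ and $d^{4\beta+o(1)}$ samples. We know of no later work that closes this gap.

Our goal is to find the sample complexity for arbitrary topologies, arbitrary full rank tables and unknown $k$. Here $\lambda$ bounds the smallest canonical correlation across each edge from below. With the other parameters fixed, Theorems~\ref{th:main} and~\ref{th:lower} give the following worst-case rates.
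\begin{center}
\begin{tabular}{l|ccc}
 & $2\lambda^2>1$ & $2\lambda^2=1$ & $2\lambda^2<1$\\ \hline
sufficient, in polynomial time, $k$ unknown & $\log d$ & $\log^7d$ & $d^{2\beta}\log d$\\
necessary, for any method, $k$ known & $\log d$ & $\log^3d$ & $d^{2\beta}$
\end{tabular}
\end{center}
The first column extends the logarithmic rate to the general Markov model. For two-state models and symmetric $k$-state models, it also removes a logarithm and the balance assumption from \citet{MRS13}. (For other reversible rate matrices, that paper and \citet{Roch10} constrain only the second eigenvalue, so their results and ours are incomparable.) The last column identifies the exponent as $2\beta$, and it saves a factor of about $d^2$ over short quartets.

We follow \citet{Mos04} in alternating between estimating hidden variables and testing quartets. From \citet{MHR13} we take the plan of joining unrooted subtrees in the middle of their edges, after checking that no third subtree is in the way. Recursive linear estimators with measured accuracy appear in \citet{MRS13}. We add two ingredients. First, summing the canonical variates \citep{Hot36} of two estimates attains the Kesten--Stigum gain at every node between them, with no estimate of any table. Second, a locality and permutation argument lets all steps of the algorithm use the same samples, although the steps are chosen adaptively.

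\section{Latent Tree Models and Edge Strengths}
\label{sec:model}

Let $\T$ be an unrooted tree with $d\ge4$ observed leaves, in which every hidden node has three neighbors. Each node $v$ carries a discrete variable $X_v$. The joint distribution factorizes along $\T$, with an arbitrary conditional probability table on each edge. Hidden variables have $k\ge2$ states, and each observed variable has at least $k$. We observe the leaf values of $m$ independent samples $(X_v^l)_v$, $l=1,\dots,m$.

{\bf Edge strengths.} Write $P_v$ and $P_{uv}$ for the marginal and pairwise probability tables, $\|\cdot\|$ for the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The singular values of
\[
K_{uv}=\diag(P_u)^{-1/2}P_{uv}\diag(P_v)^{-1/2}
\]
are the canonical correlations of $X_u$ and $X_v$, including the trivial one, $\|K_{uv}\|=1$. If $v$ lies on the path from $u$ to $w$, then $K_{uw}=K_{uv}K_{vw}$. We call $\sigma_k(K_{uv})$ the \emph{strength} of an edge $uv$. For parameters $\lambda,f\in(0,1)$ and $\gamma\in(0,1/2]$, we assume that
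\begin{itemize}
\item[{\bf (C1)}] every edge has strength at least $\lambda$;
\item[{\bf (C2)}] every edge between two hidden nodes has strength at most $1-f$;
\item[{\bf (C3)}] every state of every variable has probability at least $\gamma$.
\end{itemize}
After impossible states are discarded, such parameters exist whenever all tables have rank $k$ and no two adjacent hidden variables are relabelings of each other. By (C3), no variable has more than $1/\gamma$ states.

{\bf Subtrees.} Deleting a hidden node $v$ leaves three \emph{branches}. We say that $v$ \emph{separates} two sets of nodes if no branch at $v$ meets both. Deleting an edge leaves two \emph{sides}, each rooted at an endpoint of that edge.

The \emph{span} of a set $A$ of leaves is the smallest subtree containing it. The nodes of degree two in the span are the \emph{ports} of $A$. Suppressing them gives the induced tree $\T|_A$, whose edges are paths of $\T$. If $A$ and $B$ have disjoint spans, their \emph{link} is the shortest path between the spans. Its end at $A$ is a port if $|A|\ge2$, and is the single leaf of $A$ otherwise. A link contains at least one hidden node, and each of its hidden nodes separates $A$ from $B$.

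\section{Representing Hidden Variables without Knowing the Tables}
\label{sec:sketch}

Let $\Phi_v$ be the matrix whose $l$-th row is the indicator vector of the state $X_v^l$, divided by $\sqrt{mP_v(X_v^l)}$. Then $\E\,\Phi_u^\top\Phi_v=K_{uv}$. For hidden $v$ this matrix is unavailable, and we replace it by a matrix computed from the leaves, called a \emph{sketch}.

\subsection{Forming and Combining Sketches}

Fix a tolerance $\eps>0$. For a matrix $W$ with $m$ rows, $\clip(W)$ is obtained by setting to zero every row of squared norm greater than $1/(\eps m)$. The sketch $Z_i$ of a leaf $i$ is obtained from the indicator matrix of its $m$ samples by scaling the nonzero columns to unit norm and then clipping. Its \emph{support} is $\supp Z_i=\{i\}$. All other sketches are produced by Algorithm~\ref{alg:combine}. The value of $k$ will be read from the data in \S\ref{sec:tree}.

\begin{algorithm}[ht]
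\caption{$(U,U',D,Z^+)=$ Combine$(Z,Z')$}
\label{alg:combine}
\begin{algorithmic}[1]
\STATE Compute, by a fixed rule, $k$ leading left and right singular vectors $R,R'$ of $Z^\top Z'$.
\STATE Set $U=ZR$, $U'=Z'R'$ and $D=U^\top U'$, the diagonal matrix of the $k$ leading singular values.
\STATE Set $Z^+=\clip\big((U+U')(2I+2D)^{-1/2}\big)$, with support $\supp Z\cup\supp Z'$.
\end{algorithmic}
\end{algorithm}

Every sketch has norm at most $1$. Indeed, if $\|Z\|,\|Z'\|\le1$, then $(U+U')^\top(U+U')\preceq2I+2D$, and clipping does not increase the norm. We call the $m\times k$ matrices $U$ and $U'$ \emph{probes}, and give them the supports of $Z$ and $Z'$. A sketch or probe \emph{lies in} a subtree if its support does.

\subsection{Quality of a Sketch}

For a sketch or probe $Z$, put
\[
S_v(Z)=Z^\top\Phi_v,\qquad q_v(Z)=\sigma_k(S_v(Z)).
\]
We call $q_v(Z)$ the \emph{quality} of $Z$ at $v$. A family of sketches containing the leaf sketches is \emph{accurate} if the following hold for all its members $Z,Z'$ and all hidden nodes $v,w$:
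\begin{itemize}
\item[{\bf (E1)}] $\|Z^\top Z'-S_v(Z)S_v(Z')^\top\|\le\eps$ whenever $v$ separates $\supp Z$ from $\supp Z'$;
\item[{\bf (E2)}] $\|S_w(Z)-S_v(Z)K_{vw}\|\le\eps$ whenever $v$ separates $\supp Z$ from $w$;
\item[{\bf (E3)}] $\|\Phi_v\|\le2$, and $q_v(Z_i)\ge\lambda-\eps$ for every leaf $i$ adjacent to $v$.
\end{itemize}
Probes inherit (E1) and (E2), however $R$ and $R'$ depend on the data. In Lemmas~\ref{le:combine}--\ref{le:three}, all input sketches and probes come from an accurate family. The first lemma describes the gain from combining (see appendix, \S\ref{app:combine} for proof).

\begin{lemma}
\label{le:combine}
Suppose that $\sigma_k(D)\ge t-3\eps\ge0$ in Algorithm~\ref{alg:combine}. Then every hidden node $v$ separating $\supp Z$ from $\supp Z'$ satisfies
\[
q_v(Z^+)\ge\sqrt{\frac{2t}{1+t}}-\frac{3\sqrt\eps}{\gamma}.
\]
\end{lemma}

Two sketches of quality $q$ at nodes two edges apart give $t\approx\lambda^2q^2$ or more. For small $q$, one step therefore multiplies the guaranteed squared quality by about $2\lambda^2$. This accounts for both the threshold and the exponent $\beta$.

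\section{Recovery Conditions for Quartets of Sketches}
\label{sec:quartet}

Ranks of unfoldings reveal quartet relations \citep{Eri05,AR06,IPS12}. As in \citet{Jaffe21}, we apply this principle to a matrix of pairwise statistics. For four probes, let
\[
\rho(V_1,V_2;V_3,V_4)=\sigma_{k+1}\big([V_1\ V_2]^\top[V_3\ V_4]\big).
\]
Fix a quality level $s\in(0,1]$ with $\eps\le fs^2/10$. Both lemmas of this section are proved in appendix, \S\ref{app:quartet}.

\begin{lemma}
\label{le:quartet}
(a) If some hidden node separates $\supp V_1\cup\supp V_2$ from $\supp V_3\cup\supp V_4$, then $\rho(V_1,V_2;V_3,V_4)\le2\eps$.

(b) Let $x\ne y$ be hidden nodes. Suppose that $V_1,V_3$ lie in the two branches at $x$ that avoid $y$, one in each, and have quality at least $s$ at $x$. Suppose the same of $V_2,V_4$, with $x$ and $y$ exchanged. Then $\rho(V_1,V_2;V_3,V_4)>2\eps$.
\end{lemma}

Part (a) makes no assumption on quality, so a weak probe cannot produce false evidence. To use part (b), we need to certify quality from the data. We use a three-view identity familiar from the method of moments \citep{AHK12}. A probe $W$ passes the \emph{quality test} against probes $V,V'$ if $V'^\top V$ is invertible and
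\[
u^\top(W^\top V)(V'^\top V)^{-1}(V'^\top W)\,u\ge5s^2\quad\text{for all unit vectors }u.
\]

\begin{lemma}
\label{le:three}
Let $W,V,V'$ lie in three different branches at $p$, with $q_p(V),q_p(V')\ge s$. If $W$ passes the quality test, then $q_p(W)\ge2s$. If $q_p(W)\ge3s$, then $W$ passes.
\end{lemma}

\section{Building the Latent Tree from Sketches}
\label{sec:tree}

{\bf Thresholds.} The algorithm merges clusters of leaves, and it maintains quality $g(N)$ at the ports of a cluster of size $N$. A nonincreasing function $g:[1,d]\to(0,1]$ is a \emph{schedule with slack} $\eta\in(0,1]$ if
\begin{equation}
\label{eq:schedule}
g(N+N')+\eta\le\sqrt{\frac{2t}{1+t}},\qquad t=\lambda^2g(N)g(N'),
\end{equation}
whenever $N,N'\ge1$ and $N+N'\le d$. We use the following choices (see appendix, \S\ref{app:schedule} for proof).

\begin{lemma}
\label{le:schedule}
The following are schedules with the stated slack.
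\begin{itemize}
\item[(a)] If $2\lambda^2\ge1$, take $g(N)^2=\frac\kappa2N^{-b}$ and $\eta=\kappa g(d)/7$, where $\kappa=2^{1+b}\lambda^2-1$. Here $b=0$ if $2\lambda^2>1$, and $b=1/\log_2d$ if $2\lambda^2=1$.
\item[(b)] If $2\lambda^2<1$, take $g(N)^2=\frac a3N^{-\beta}\exp\big(N^{-a}-(N/d)^a\big)$ and $\eta=\frac1{12}a^{3/2}d^{-\beta/2}$, where $a=\min\{1,\beta/2\}$.
\end{itemize}
\end{lemma}

From now on,
\begin{equation}
\label{eq:params}
s=\frac{\lambda^2g(d)}{10},\qquad \eps=\min\Big\{\frac{fs^2}{10},\ \frac{\gamma^2\eta^2}{9}\Big\}.
\end{equation}

{\bf Clusters.} A cluster $A$ holds all sketches formed so far with support in $A$, and a tree $\T_A$ with leaf set $A$. Each edge $xy$ of $\T_A$ stores two probes, $U_{xy}$ on the side of $x$ and $U_{yx}$ on the side of $y$. Let $x$ be an internal node of $\T_A$ with neighbors $y,y_1,y_2$. A probe $W$ from another cluster \emph{points from $x$ to $y$} if
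\[
\rho(U_{y_1x},W;U_{y_2x},U_{yx})>2\eps\quad\text{and}\quad\rho(U_{y_2x},W;U_{y_1x},U_{yx})>2\eps.
\]
It \emph{selects} an edge if it points along that edge from each endpoint that is not a leaf.

{\bf Algorithm.} A \emph{candidate} is a pair of sketches $Z,Z'$ held by different clusters $A,B$. Compute $U,U',D,Z^+$ by Algorithm~\ref{alg:combine}. The candidate is \emph{admissible} if it passes three tests.
\begin{itemize}
\item[{\bf (T1)}] $\sigma_k(D)\ge\lambda^2g(|A|)g(|B|)-3\eps$.
\item[{\bf (T2)}] If $|A|=1$, then $\sigma_k(D)\ge5s$. If $|A|\ge2$, then $U'$ selects exactly one edge of $\T_A$ and passes the quality test against the two probes of that edge. The same holds with $(B,U)$ in place of $(A,U')$.
\item[{\bf (T3)}] No third cluster stores probes $V,V'$ with $\rho(U,U';V,V')>2\eps$.
\end{itemize}
Candidates are ordered by their pairs of supports, in a lexicographic order fixed in advance.

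\begin{algorithm}[ht]
\caption{$\widehat\T=$ BuildTree(samples, $\lambda,f,\gamma$)}
\label{alg:tree}
\begin{algorithmic}[1]
\STATE Form the leaf sketches, and make every leaf a cluster.
\STATE Set $k$ to the maximum, over $i\ne j$, of the number of singular values of $Z_i^\top Z_j$ exceeding $\eps$.
\WHILE{there is more than one cluster}
\STATE Take the first admissible candidate, with clusters $A,B$. If there is none, report failure.
\STATE If $|A|=1$, let $p$ be its leaf. Otherwise subdivide the selected edge $xy$ of $\T_A$ by a node $p$, and set $U_{xp}=U_{py}=U_{xy}$ and $U_{px}=U_{yp}=U_{yx}$. Obtain $p'$ in $\T_B$ in the same way.
\STATE Merge $A$ and $B$ by adding the edge $pp'$, with $U_{pp'}=U$ and $U_{p'p}=U'$. Add the sketch $Z^+$.
\ENDWHILE
\STATE Return the tree of the remaining cluster.
\end{algorithmic}
\end{algorithm}

There are at most $d-1$ rounds, with $O(d^2)$ candidates in each and $O(d^2)$ tests per candidate. Algorithm~\ref{alg:tree} thus performs polynomially many standard operations on matrices of dimension at most $\max\{m,2/\gamma\}$.

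{\bf Tree recovery conditions and guarantees.} For the analysis we define the \emph{reference run}. It is Algorithm~\ref{alg:tree} with the true $k$, and with (T3) replaced by
\begin{itemize}
\item[{\bf (T3$^*$)}] the link of $A$ and $B$ in $\T$ meets the span of no third cluster.
\end{itemize}
In the reference run, clusters have disjoint spans whatever the data are. The next lemma is deterministic, and the one after it contains all the probability (see appendix, \S\ref{app:tree} and \S\ref{app:stat} for proofs).

\begin{lemma}
\label{le:tree}
If the sketches of the reference run are accurate, then Algorithm~\ref{alg:tree} coincides with the reference run and returns $\T$.
\end{lemma}

\begin{lemma}
\label{le:stat}
The sketches of the reference run are accurate with probability at least $1-300\,d^5\gamma^{-2}e^{-m\gamma^3\eps^2/80}$.
\end{lemma}

Together they give our main result.

\begin{theorem}
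\label{th:main}
Under {\bf (C1)--(C3)}, Algorithm~\ref{alg:tree} returns $\T$ with probability at least $1-\delta$, provided that
\[
m\ \ge\ C_\lambda\,\gamma^{-3}\log\frac{d}{\gamma\delta}\times
\begin{cases}
f^{-2}+\gamma^{-4}, & 2\lambda^2>1,\\[1mm]
(f^{-2}+\gamma^{-4}\log^4d)\,\log^2d, & 2\lambda^2=1,\\[1mm]
(f^{-2}+\gamma^{-4})\,d^{2\beta}, & 2\lambda^2<1,
\end{cases}
\]
where $C_\lambda$ depends only on $\lambda$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{le:tree} and~\ref{le:stat}, it suffices that $m\ge80\gamma^{-3}\eps^{-2}\log(300d^5/(\gamma^2\delta))$. By \eqref{eq:params}, $\eps^{-2}\le100f^{-2}s^{-4}+81\gamma^{-4}\eta^{-4}$. Up to factors depending on $\lambda$, the pair $(s,\eta)$ is $(1,1)$ in the first case, $(\log^{-1/2}d,\log^{-3/2}d)$ in the second, and $(d^{-\beta/2},d^{-\beta/2})$ in the third.
\end{proof}

{\bf Unknown parameters.} The algorithm uses the bounds $\lambda,f,\gamma$. When $2\lambda^2>1$, they can be dispensed with. Run it as if $2\lambda^2-1$, $f$ and $\gamma$ were all equal to $\xi=\min\{1/2,(m^{-1}\log d)^{1/14}\}$. These are valid bounds once $m\ge C(\lambda,f,\gamma)\log d$. Since $\eps$ is then of order $\xi^5$, Lemma~\ref{le:stat} bounds the failure probability by $300\,\xi^{-2}d^{\,5-c/\xi}$ for an absolute constant $c>0$. This is at most $1/d$ if $C(\lambda,f,\gamma)$ is large enough.

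\section{Lower Bounds}
\label{sec:lower}

No method does much better, even if it knows $k$ and has unlimited time (see appendix, \S\ref{app:lower} for proof). The condition $f\le1-\lambda$ below is needed for any model to satisfy (C1) and (C2).

\begin{theorem}
\label{th:lower}
Let $k\ge2$, $\gamma\le1/k$, $f\le1-\lambda$ and $d\ge64$. Suppose that an estimator recovers $\T$ with probability at least $3/4$ in every model satisfying {\bf (C1)--(C3)} in which all variables have $k$ states. Then, for a constant $c_\lambda>0$ depending only on $\lambda$,
\[
m\ \ge\ c_\lambda f^{-2}\times
\begin{cases}
\log d, & 2\lambda^2>1,\\
\log^3d, & 2\lambda^2=1,\\
d^{2\beta}, & 2\lambda^2<1.
\end{cases}
\]
\end{theorem}

The necessity of $\log d$ follows already from counting trees, and that of $f^{-2}$ goes back to \citet{SS02}. The main new point is the exponent $2\beta$, twice that of \citet{Mos04}. The doubling occurs because the likelihoods of two quartet relations differ only by products of two signals, each of which has to travel from the leaves.

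\section{Conclusion}

For fixed $\lambda$ and $\gamma$, the worst-case sample complexity of recovering a latent tree is $\Theta(f^{-2}\log d)$ when $2\lambda^2>1$, and $f^{-2}d^{2\beta+o(1)}$ otherwise. These rates are attained in polynomial time for general tables, without knowing the number of hidden states. Our bounds leave a gap of $\log d$ below the threshold and of $\log^4d$ at the threshold. They concern the worst topology; on shallow trees with weak edges, short quartets can need fewer samples. We have not optimized the running time, and the algorithm uses many more than the $O(d\log d)$ tests of \citet{IPS12}.

\clearpage
\begin{center}{\Large Appendix}\end{center}

\section{Standard Facts Used}
\label{app:facts}

\underline{Singular values.} We use $|\sigma_j(M+E)-\sigma_j(M)|\le\|E\|$ and $\sigma_j(MM')\le\sigma_j(M)\|M'\|$. If $M$ and $M'$ have $k$ columns and at least $k$ rows, then $\sigma_k(MM'^\top)\ge\sigma_k(M)\sigma_k(M')$. If $M$ is square, then $\sigma_j(MM')\ge\sigma_{\min}(M)\sigma_j(M')$. In the situation of (E2), these give
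\begin{equation}
\label{eq:transport}
\sigma_k(K_{vw})\,q_v(Z)-\eps\ \le\ q_w(Z)\ \le\ q_v(Z)+\eps .
\end{equation}
In the situation of (E1), since $\|\Phi_v\|\le2$, they give
\begin{equation}
\label{eq:score}
q_v(Z)q_v(Z')-\eps\ \le\ \sigma_k(Z^\top Z')\ \le\ 2\min\{q_v(Z),q_v(Z')\}+\eps .
\end{equation}

\noindent\underline{Concentration.} Let $Y=\sum_lY_l$. If the $Y_l$ are independent and lie in intervals of lengths $c_l$, Hoeffding's inequality gives $\PP(|Y-\E Y|>u)\le2\exp(-2u^2/\sum_lc_l^2)$. If they are independent, $|Y_l-\E Y_l|\le b_0$ and $\sum_l\operatorname{Var}Y_l\le v_0$, Bernstein's inequality gives
\begin{equation}
\label{eq:bernstein}
\PP(|Y-\E Y|>u)\le2\exp\Big(-\frac{u^2}{2v_0+2b_0u/3}\Big).
\end{equation}

\noindent\underline{Negative association.} We use the following results of \citet{JP83}. A uniformly permuted fixed vector is negatively associated. The property is preserved by joining independent families and by applying nondecreasing functions to single coordinates. It implies $\E e^{\theta Y}\le\prod_l\E e^{\theta Y_l}$ for all real $\theta$. The proof of \eqref{eq:bernstein} uses independence only through this inequality, so \eqref{eq:bernstein} also holds for negatively associated variables.

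\section{Quality of the Combined Sketch}
\label{app:combine}

\begin{proof}[Proof of Lemma~\ref{le:combine}]
Let $M=S_v(U)$ and $M'=S_v(U')$. By (E1), $\|MM'^\top-D\|\le\eps$. Therefore
\[
(M+M')(M+M')^\top=(M-M')(M-M')^\top+2(MM'^\top+M'M^\top)\succeq4(D-\eps I).
\]
For $W=(U+U')(2I+2D)^{-1/2}$ we obtain $S_v(W)S_v(W)^\top\succeq2(D-\eps I)(I+D)^{-1}$. The function $z\mapsto2z/(1+z)$ is increasing and $2$-Lipschitz for $z\ge0$. Hence $q_v(W)^2\ge2t/(1+t)-8\eps$, and
\[
q_v(W)\ge\sqrt{2t/(1+t)}-\sqrt{8\eps}.
\]

Since $\|W\|_F^2\le k$, clipping removes at most $k\eps m$ rows. Each row of $\Phi_v$ has squared norm at most $1/(\gamma m)$, so the corresponding rows of $\Phi_v$ form a matrix of norm at most $\sqrt{k\eps/\gamma}\le\sqrt\eps/\gamma$. The removed part of $W$ has norm at most $1$. Thus $\|S_v(Z^+)-S_v(W)\|\le\sqrt\eps/\gamma$. The lemma follows because $\sqrt8\le2/\gamma$.
\end{proof}

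\section{Correctness of the Quartet and Quality Tests}
\label{app:quartet}

\begin{proof}[Proof of Lemma~\ref{le:quartet}]
(a) Let $v$ be the separating node. By (E1), each of the four blocks of $[V_1\ V_2]^\top[V_3\ V_4]$ is within $\eps$ of the corresponding block of $[V_1\ V_2]^\top\Phi_v\Phi_v^\top[V_3\ V_4]$. The latter matrix has rank at most $k$, and the total error has norm at most $2\eps$.

(b) Put $M_j=S_x(V_j)$ for $j=1,3$ and $M_j=S_y(V_j)$ for $j=2,4$. Write
\[
[V_1\ V_2]^\top[V_3\ V_4]=
\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix}
\begin{pmatrix}I&K_{xy}\\K_{xy}^\top&I\end{pmatrix}
\begin{pmatrix}M_3&0\\0&M_4\end{pmatrix}^{\!\top}+E .
\]
The diagonal blocks of $E$ have norm at most $\eps$ by (E1). The off-diagonal blocks have norm at most $3\eps$, by (E1), (E2) and $\|M_j\|\le2$. So $\|E\|\le4\eps$.

The middle factor has eigenvalues $1\pm\sigma_j(K_{xy})$, and the $(k+1)$-th largest is $1-\sigma_k(K_{xy})$. This is at least $f$, since $K_{xy}$ is a product of contractions and (C2) applies to each factor. The outer factors have all singular values at least $s$. Hence $\rho\ge fs^2-4\eps\ge6\eps$.
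\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:three}]
Let $M=S_p(W)$, $M_1=S_p(V)$ and $M_2=S_p(V')$. By (E1),
\[
W^\top V=(M+E_1)M_1^\top,\qquad V'^\top W=M_2(M+E_2)^\top,\qquad V'^\top V=M_2(I+E_3)M_1^\top,
\]
where $\|E_1\|,\|E_2\|\le\eps/s\le s/10$ and $\|E_3\|\le\eps/s^2\le1/10$. Thus $V'^\top V$ is invertible, and the matrix in the test is $H=(M+E_1)(I+E_3)^{-1}(M+E_2)^\top$, with $\|(I+E_3)^{-1}-I\|\le1/9$. For a unit vector $u$ and $r=\|M^\top u\|$, expanding the product gives
\[
|u^\top Hu-r^2|\le\tfrac{10}9(r+s/10)^2-r^2 .
\]
If $r<2s$, then $u^\top Hu<4.9s^2$. If $r\ge3s$, then $u^\top Hu\ge\big(2-\frac{10}9(\frac{31}{30})^2\big)r^2>7s^2$. Both claims follow, because $q_p(W)$ is the minimum of $r$ over unit vectors.
\end{proof}

\section{Verification of the Schedules}
\label{app:schedule}

\begin{proof}[Proof of Lemma~\ref{le:schedule}]
In both cases $g$ is nonincreasing and log-convex, and $g(1)\le1$. With $L=N+N'\ge2$, we therefore have $t\ge t_0:=\lambda^2g(L/2)^2$. It suffices to check \eqref{eq:schedule} with $t_0$ in place of $t$.

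(a) Here $0<\kappa\le1$, $2t_0=(1+\kappa)g(L)^2$ and $t_0\le\kappa/2$. So
\[
\frac{2t_0}{1+t_0}\ge g(L)^2\,\frac{1+\kappa}{1+\kappa/2}\ge g(L)^2(1+\kappa/3)\ge g(L)^2(1+\kappa/7)^2,
\]
and $\kappa g(L)/7\ge\eta$.

(b) Since $2^{1+\beta}\lambda^2=1$,
\[
2t_0=g(L)^2\exp\big((2^a-1)L^{-a}+(1-2^{-a})(L/d)^a\big),\qquad t_0\le\tfrac{ae}6L^{-\beta}\le\tfrac a2L^{-a}.
\]
Both $2^a-1$ and $1-2^{-a}$ are at least $a/2$. Using $1+t_0\le e^{t_0}$, we get
\[
\sqrt{\frac{2t_0}{1+t_0}}\ge g(L)\exp\big(\tfrac a4(L/d)^a\big)\ge g(L)+\tfrac a4\,g(L)(L/d)^{\beta/2}.
\]
The last term is at least $\eta$, because $g(L)\ge\frac13\sqrt a\,L^{-\beta/2}$.
\end{proof}

\section{Recovery of the Latent Tree from Accurate Sketches}
\label{app:tree}

We prove Lemma~\ref{le:tree}. Note that $\eps\le s^2/10\le\lambda^2g(d)^2/1000$. In particular, the threshold in (T1) is positive.

{\bf The number of hidden states.} For $i\ne j$, (E1) gives $\sigma_{k+1}(Z_i^\top Z_j)\le\eps$. Some two leaves have a common neighbor. For these, (E3) and \eqref{eq:score} give $\sigma_k(Z_i^\top Z_j)\ge\lambda^2-3\eps>\eps$. So step 2 finds the true $k$.

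{\bf Invariants.} We show by induction that every cluster $A$ of the reference run has the following properties.
\begin{itemize}
\item[{\bf (I1)}] $\T_A=\T|_A$.
\item[{\bf (I2)}] For each edge $xy$ of $\T_A$, in either orientation, $U_{xy}$ is supported on the leaves of $A$ on the side of $x$. It has quality at least $s$ at every hidden node of the path from $x$ to $y$ in $\T$, endpoints included.
\item[{\bf (I3)}] For each port $p$ of $A$, the cluster holds a sketch with $k$ columns and quality at least $g(|A|)$ at $p$.
\end{itemize}
They are trivial for single leaves. Assume that they hold for all current clusters. For two clusters $A,B$, we write $p,p'$ for the ends of their link at $A$ and $B$.

\subsection{The Tests Are Correct}

{\bf Selecting an edge.} Let $|A|\ge2$, and let $W$ be a probe from $B$. \emph{Then $W$ can select only the edge of $\T_A$ containing $p$, and it does select this edge if $q_p(W)\ge s$.}

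Let $x$ be an internal node of $\T_A$ with neighbors $y,y_1,y_2$. The set $B$ lies in the branch at $x$ containing $p$. If this is the branch of $y_1$, then $x$ separates the supports of $U_{y_1x},W$ from those of $U_{y_2x},U_{yx}$. By Lemma~\ref{le:quartet}(a), $W$ does not point from $x$ to $y$. The same holds for the branch of $y_2$. Thus $W$ can point only toward $p$. An edge not containing $p$ has an internal endpoint from which it leads away from $p$, so it is not selected.

Now let $p$ lie inside $xy$ and $q_p(W)\ge s$. The probes $U_{y_1x},U_{y_2x}$ lie in the two branches at $x$ avoiding $p$, and $W,U_{yx}$ lie in the two branches at $p$ avoiding $x$. By (I2) and Lemma~\ref{le:quartet}(b), $W$ points from $x$ to $y$. The same argument applies at $y$ if it is internal.

{\bf Quality along the link.} \emph{If a candidate passes (T2), then $U$ and $U'$ have quality at least $s$ at every hidden node $v$ of the link.}

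If $|A|=1$, then \eqref{eq:score} applied to $U,U'$ gives $q_v(U')\ge(5s-\eps)/2\ge s$. If $|A|\ge2$, the selected edge contains $p$. Its two probes and $U'$ lie in three different branches at $p$, so Lemma~\ref{le:three} gives $q_p(U')\ge2s$. Since $v$ separates $B$ from $p$, \eqref{eq:transport} gives $q_v(U')\ge2s-\eps\ge s$. The argument for $U$ is symmetric.

{\bf Third clusters.} \emph{For a candidate that passes (T2), the tests (T3) and (T3$^*$) agree.}

Let $C$ be a third cluster. If its span misses the link, then $A\cup B$ and $C$ have disjoint spans, and some hidden node separates them. Lemma~\ref{le:quartet}(a) gives $\rho(U,U';V,V')\le2\eps$ for all probes $V,V'$ of $C$.

Otherwise the span of $C$ meets the link in a path of interior nodes of the link. Let $x$ be its end nearest to $A$ and $y$ its end nearest to $B$. A hidden node of a span has at most one edge leaving the span, so $x$ and $y$ are distinct ports of $C$. The edge of $\T_C$ containing $x$ stores a probe in each of the two branches at $x$ that meet $C$. Let $V$ be the one in the branch avoiding $y$, and choose $V'$ at $y$ in the same way. Then $U,V$ lie in the two branches at $x$ avoiding $y$, and $U',V'$ lie in the two branches at $y$ avoiding $x$. Their qualities are at least $s$, by (I2) and the preceding claim. Lemma~\ref{le:quartet}(b) gives $\rho(U,U';V,V')>2\eps$.

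Consequently, Algorithm~\ref{alg:tree} and the reference run have the same admissible candidates in the current state.

\subsection{A Merge Preserves the Invariants}

The selected edges contain $p$ and $p'$, so the new tree is $\T|_{A\cup B}$. This is (I1). The old and subdivided edges inherit (I2), and the edge $pp'$ satisfies it by the claim on quality along the link. A port of $A\cup B$ is either an old port or an interior node of the link. Old ports satisfy (I3) because $g$ is nonincreasing. At an interior node $v$ of the link, (T1) and Lemma~\ref{le:combine} apply with $t=\lambda^2g(|A|)g(|B|)$. Since $3\sqrt\eps/\gamma\le\eta$, \eqref{eq:schedule} gives $q_v(Z^+)\ge g(|A|+|B|)$.

\subsection{An Admissible Candidate Exists}

Suppose that at least two clusters remain, and contract each span to a single node. Every leaf of the resulting tree is a cluster, and every node that is not a cluster has degree three. Take an end of a longest path. Its neighbor is either a cluster or a node of degree three adjacent to another leaf. Hence some clusters $A,B$ have a link of one or two edges that satisfies (T3$^*$).

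Let $v$ be a hidden node of this link at distance at most one from both ends. Let $Z$ be the sketch given by (I3) at $p$, or the leaf sketch if $|A|=1$. Choose $Z'$ in $B$ in the same way. By \eqref{eq:transport} or (E3),
\[
q_v(Z)\ge\lambda g(|A|)-\eps,\qquad q_v(Z')\ge\lambda g(|B|)-\eps,
\]
where the factor $g(\cdot)$ may be replaced by $1$ for a single leaf. Now \eqref{eq:score} gives (T1).

If one of the clusters is a single leaf, the same bounds give $\sigma_k(D)\ge\lambda^2g(d)-3\eps\ge9s$. By \eqref{eq:score} applied to $U,U'$, both probes then have quality at least $4s$ at all hidden nodes of the link. If neither cluster is a single leaf, then $Z$ and $Z'$ have $k$ columns, so $R$ and $R'$ are orthogonal. By \eqref{eq:transport},
\[
q_p(U')=q_p(Z')\ge\lambda^2g(d)-\eps\ge3s,
\]
and likewise $q_{p'}(U)\ge3s$. In both cases (T2) follows from the claim on selecting an edge and Lemma~\ref{le:three}.

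Both runs therefore make the same $d-1$ merges, and by (I1) they return $\T$. \qed

\section{Statistical Guarantee for the Sketches}
\label{app:stat}

We prove Lemma~\ref{le:stat}. The difficulty is that the data decide which sketches are formed. We first show that each sketch belongs to a short list determined by the data on one side of an edge.

\subsection{Locality of the Reference Run}

For a side $F$, the \emph{local run} on $F$ is the reference run started from the leaves of $F$ alone, with the same parameters and the same order of candidates. It forms fewer than $2d$ sketches. Let $\Lc_F$ list the sketches of the local runs on all sides contained in $F$, with the sides in a fixed order and the sketches in order of creation. There are fewer than $2d$ such sides. Pad $\Lc_F$ with zero matrices to length $4d^2$, and pad its members with zero columns to width $\lfloor1/\gamma\rfloor$. The list has three properties.

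\begin{itemize}
\item[(i)] Its members depend only on the samples at the leaves of $F$. They have norm at most $1$ and entries of absolute value at most $(\eps m)^{-1/2}$.
\item[(ii)] Permuting the $m$ samples on $F$ permutes the rows of each member in the same way. Indeed, all decisions and singular vectors depend on the data only through the products $Z^\top Z'$, and clipping acts row by row.
\item[(iii)] Every sketch of the full reference run that lies in $F$ belongs to $\Lc_F$.
\end{itemize}

To prove (iii), let $A$ be the support of the sketch, so that the sketch is formed together with the cluster $A$. Let $u$ be the lowest common ancestor of $A$ in the rooted tree $F$, and let $F_0\subseteq F$ be the side consisting of $u$ and its descendants. When $A$ is formed, its span contains $u$. Spans are disjoint, so no cluster at that time has leaves both inside and outside $F_0$. Clusters only grow, so the same was true at all earlier times.

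During this period, the admissibility of a candidate inside $F_0$ does not depend on the clusters outside. The tests (T1) and (T2) involve only its own two clusters, and its link lies in $F_0$, which the spans of outside clusters do not meet. Whenever the full run merges inside $F_0$, it therefore takes the first admissible candidate inside $F_0$. By induction, these merges are an initial part of the local run on $F_0$. This proves (iii).

It remains to prove (E1)--(E3) for fixed positions in these lists. We use the fact that a matrix with at most $1/\gamma$ rows and columns has norm at most $\eps/2$ if its entries are at most $\gamma\eps/2$ in absolute value.

\subsection{Concentration}

{\bf State counts.} Let $m_v(c)$ be the number of samples with $X_v^l=c$. The matrix $\Lambda_v=\Phi_v^\top\Phi_v$ is diagonal, with entries $m_v(c)/(mP_v(c))$. By Hoeffding's inequality,
\begin{equation}
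\label{eq:counts}
\|\Lambda_v-I\|\le\eps/2
\end{equation}
holds at all nodes, except with probability $4d\gamma^{-1}e^{-m\gamma^2\eps^2/2}$. It implies $\|\Phi_v\|\le2$ and $m_v(c)\ge\gamma m/2$.

{\bf Properties (E2) and (E3).} Fix a side $F$ with root $v$, a hidden node $w\notin F$, and a member $Z$ of $\Lc_F$. Condition on all samples at all nodes of $F$. Then $Z$ is fixed, the rows of $\Phi_w$ are independent, and the conditional mean of $\Phi_w$ is $\Phi_vK_{vw}$. Each entry of $Z^\top\Phi_w$ is a sum of independent terms whose squared ranges add up to at most $1/(\gamma m)$. By Hoeffding's inequality and a union bound,
\begin{equation}
\label{eq:hoeffding}
\|Z^\top\Phi_w-Z^\top\Phi_vK_{vw}\|\le\eps/2
\end{equation}
holds for all such $F,w,Z$, except with probability $32d^4\gamma^{-2}e^{-m\gamma^3\eps^2/2}$. Here we used that there are fewer than $4d$ sides.

Property (E2) is trivial for $w=v$. Otherwise, delete the first edge on the path from $v$ to $w$, and let $F$ be the side containing $v$. It contains $\supp Z$, so (iii) and \eqref{eq:hoeffding} give (E2).

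Under \eqref{eq:counts}, no row of a leaf sketch is clipped, because $\eps\le\gamma/2$. Hence $Z_i=\Phi_i\Lambda_i^{-1/2}$. For the neighbor $w$ of $i$, \eqref{eq:hoeffding} with $F=\{i\}$ gives $q_w(Z_i)\ge\sigma_k(\Lambda_i^{1/2}K_{iw})-\eps/2\ge\lambda-\eps$. This proves (E3).

{\bf Property (E1).} If $v$ separates two supports, then one of them lies in a single branch $F'$ at $v$, since there are only three branches. The other lies in the complementary side $F$, whose root is $v$. By (iii) and symmetry, it suffices to treat fixed members $Z$ of $\Lc_F$ and $Z'$ of $\Lc_{F'}$.

Condition on $X_v^1,\dots,X_v^m$, and assume \eqref{eq:counts} at $v$. Group the sample indices by the state of $v$. The leaf data on $F$ and $F'$ are now independent, and the law of the data on $F'$ is invariant under permutations within groups. Let $\pi$ be an independent uniform permutation within groups, with matrix $\Pi$. By (i), (ii) and $\Pi^\top\Phi_v=\Phi_v$, the matrix $Z^\top Z'-S_v(Z)S_v(Z')^\top$ has the same law as
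\[
Z^\top\Pi Z'-Z^\top\Phi_v\Phi_v^\top Z' .
\]
Now condition on all the data, so that only $\pi$ is random. The matrix $\E\Pi=\Phi_v\Lambda_v^{-1}\Phi_v^\top$ averages within groups, and $\|\E\Pi-\Phi_v\Phi_v^\top\|=\|I-\Lambda_v\|\le\eps/2$. So it suffices to bound the entries of $Z^\top(\Pi-\E\Pi)Z'$ by $\gamma\eps/2$.

An entry of $Z^\top\Pi Z'$ has the form $\sum_lz_lz'_{\pi(l)}$ for columns $z,z'$ of $Z,Z'$. Split $z=z^+-z^-$ into its positive and negative parts. For either sign, the variables $Y_l=z_l^\pm z'_{\pi(l)}$ are negatively associated. By (i) and \eqref{eq:counts},
\[
|Y_l-\E Y_l|\le\frac2{\eps m},\qquad
\sum_l\operatorname{Var}Y_l\le\sum_l\frac{z_l^2\,\|z'\|^2}{m_v(X_v^l)}\le\frac2{\gamma m}.
\]
Apply \eqref{eq:bernstein} with $u=\gamma\eps/4$ to both signs. The entry deviates from its mean by more than $\gamma\eps/2$ with probability at most $4e^{-m\gamma^3\eps^2/80}$. There are at most $4d\,(4d^2)^2\gamma^{-2}$ choices of side, members and entry. Their total contribution is at most $256d^5\gamma^{-2}e^{-m\gamma^3\eps^2/80}$.

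Adding the three failure probabilities proves Lemma~\ref{le:stat}. \qed

\section{Proof of the Lower Bounds}
\label{app:lower}

We prove Theorem~\ref{th:lower}, first for $k=2$. All variables are uniform on $\{-1,1\}$. An edge of correlation $\theta$ keeps the state with probability $(1+\theta)/2$, and it has strength $\theta$. We use only $\theta=\lambda$ and $\theta=1-f$, so (C1)--(C3) hold.

{\bf Information about a root.} Consider the complete binary tree of height $h$ with correlation $\lambda$ on all edges. Let $r_h$ be the second moment of the posterior mean of its root given its leaves, so that $r_0=1$. The decay of $r_h$ is classical \citep{EKPS00,PP10}, and we derive the bounds that we need.

Attach the root to a parent by one more edge of correlation $\lambda$, and let $a$ be $\lambda$ times the posterior mean. Given that the parent has state $\pm1$, the leaves have density $1\pm a$ with respect to their marginal law. Under that law, $a$ is symmetric, $|a|\le\lambda$ and $\E a^2=\lambda^2r_h$. Two such trees with a common parent have joint density $1+a_1a_2$ with respect to the product of their marginals. The posterior mean of the parent is $(a_1+a_2)/(1+a_1a_2)$. Taking expectations under the product law, and averaging over the sign of $a_2$, we get
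\[
r_{h+1}=\E\frac{(a_1+a_2)^2}{1+a_1a_2}=1-\E\frac{(1-a_1^2)(1-a_2^2)}{1-a_1^2a_2^2}\le2\lambda^2r_h-\lambda^4r_h^2 .
\]
Thus $r_h\le2^{-\beta h}$. If $2\lambda^2=1$, then $1/r_{h+1}\ge1/r_h+1/4$, so $r_h\le4/(h+4)$.

{\bf A deep quartet.} Take four such trees and two nodes joined by an edge of correlation $1-f$. Attach two trees to each node by edges of correlation $\lambda$. We call the result a \emph{block}; it has $2^{h+2}$ leaves. Let $Q$ and $Q'$ be its leaf laws for the groupings $\{\{1,2\},\{3,4\}\}$ and $\{\{1,3\},\{2,4\}\}$. With respect to the product of the four marginals, $Q$ has density
\[
(1+a_1a_2)(1+a_3a_4)+(1-f)(a_1+a_2)(a_3+a_4).
\]
This is an average of products $\prod_j(1\pm a_j)$, so it is at least $(1-\lambda)^4$. Exchanging $a_2$ and $a_3$ gives the density of $Q'$, and the difference of the two densities is $f(a_1-a_4)(a_2-a_3)$. Hence
\begin{equation}
\label{eq:kl}
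\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)\le\frac{4f^2r_h^2}{(1-\lambda)^4}.
\end{equation}

{\bf Many blocks.} Suppose that $J=\lfloor d/2^{h+2}\rfloor\ge2$. Start from a caterpillar tree with $d-J(2^{h+2}-2)\ge J+2$ leaves and correlation $\lambda$ on all edges. At each of $J$ internal nodes, remove one pendant leaf and identify the node with one leaf of a new block. The result has $d$ leaves, and all hidden nodes have degree three. In model $0$, every block uses the first grouping. In model $j$, only block $j$ is changed to the second. The topologies $\T_0,\dots,\T_J$ are distinct.

Let $\PP_j$ be the law of $m$ observed samples in model $j$. Given the identified node of block $j$, the leaves outside that block are independent of it, and have the same conditional law in models $0$ and $j$. Revealing this node therefore shows that $\mathrm{KL}(\PP_j\|\PP_0)\le m\,\mathrm{KL}(Q'\|Q)$.

Some $j\ge1$ satisfies $\PP_0(\widehat\T=\T_j)\le1/(4J)$, whereas $\PP_j(\widehat\T=\T_j)\ge3/4$. By data processing, $\mathrm{KL}(\PP_j\|\PP_0)\ge\frac34\log(4J)-\log2\ge\frac34\log J$. With \eqref{eq:kl}, this gives
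\[
m\ge\frac{3(1-\lambda)^4}{16}\cdot\frac{\log J}{f^2r_h^2}.
\]
The three cases of the theorem follow by taking $h=0$, $h=\lfloor\frac12\log_2d\rfloor$ and $h=\lfloor\log_2d\rfloor-3$. In each case $J\ge2$, because $d\ge64$.

{\bf More states.} For $k>2$, add $k-2$ states that every edge copies without change, and make the root uniform. All marginals are uniform and all strengths are unchanged. With probability $2/k$ a sample comes from the two-state model, and otherwise it does not depend on the topology. The divergences are thus multiplied by $2/k$, and the bounds still hold. \qed

\section{The Near Independence Condition}
\label{app:ips}

We justify the remark in the introduction. Let $\Delta$ be the maximum of $\|P_{uv}-P_uP_v^\top\|_F$ over edges between hidden nodes. Condition (A4) of \citet{IPS12} requires $\Delta\le\theta/(k^2+k)$ for every quartet $\{\{1,2\},\{3,4\}\}$ whose central path is a single edge, where
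\[
\theta=\|P_{12}\|_*\|P_{34}\|_*-\|P_{12}\|_F\|P_{34}\|_F
\]
and $\|\cdot\|_*$ is the nuclear norm.

If $d\ge7$, some edge has at least three leaves on each side. We can choose a quartet around it so that the paths from $1$ to $2$ and from $3$ to $4$ each contain an edge between hidden nodes. If $uv$ is this edge on the first path, then
\[
P_{12}-P_1P_2^\top=P_{1|u}(P_{uv}-P_uP_v^\top)P_{2|v}^\top .
\]
The two conditional tables have Frobenius norm at most $\sqrt k$, so this matrix has nuclear norm at most $k\Delta$. Hence $\|P_{12}\|_*-\|P_{12}\|_F\le\sum_{j\ge2}\sigma_j(P_{12})\le k\Delta$, and the same holds for $P_{34}$. Probability tables have nuclear norm at most $1$, so $\theta\le2k\Delta$. Condition (A4) now gives $\Delta\le2\Delta/(k+1)$. For $k\ge2$ this forces $\Delta=0$, which contradicts their assumption (A1) that all tables have rank $k$.

\end{document}
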